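# Robust Reconstruction on Trees with Bounded Messages: An Exact Threshold for Every Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Markov chain with second eigenvalue of modulus $\lambda$, broadcast down a $d$-ary tree. Belief propagation recovers information about the root from arbitrarily noisy leaves when $d\lambda^2>1$, but it uses messages of unbounded precision. For messages from an alphabet of size $L$, the threshold is known to move by an inverse polynomial in $L$ when the chain is binary and symmetric. This result does not locate the threshold and does not cover other chains.

We determine the threshold for every ergodic chain, every $d$ and every $L$. Robust reconstruction is possible if $\lambda\kappa>1$ and impossible if $\lambda\kappa<1$, where $\kappa=\kappa(d,L)$ does not depend on the chain. It is the best rate at which read-once formulas over $L$ symbols amplify the bias of a coin. We show that $\kappa$ is computable and that $d/\kappa^2=1+\Theta(L^{-2})$ with universal constants. We also treat noiseless leaves. For the binary symmetric chain, the same threshold is exact for one-bit messages, and on the binary tree it is at flip probability $(3-\sqrt5)/8$. For the three-state Potts model of large degree the threshold moves by $\Theta(L^{-2})$, although its beliefs are two-dimensional.

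## 1 Introduction

In the broadcast model, the root of a $d$-ary tree receives a random state, and each child draws its state from that of its parent using a transition matrix $M$. The reconstruction problem asks whether distant leaves retain information about the root. It underlies the analysis of community detection, phylogenetic inference and belief propagation (BP).

Let $\lambda$ be the modulus of the second eigenvalue of $M$. Reconstruction is possible above the Kesten–Stigum bound $d\lambda^2=1$ [KS66]. This bound is the threshold for the binary symmetric chain [BRZ95, EKPS00], but not for every chain [Mos01, Sly11]. Janson and Mossel [JM04] showed that it is the general threshold for *robust* reconstruction, which must tolerate any fixed amount of noise at the leaves.

These results place no limit on the precision of messages. Evans, Kenyon, Peres and Schulman [EKPS00] conjectured that no finite message alphabet reaches the threshold of the binary symmetric chain. Jain, Koehler, Liu and Mossel [JKLM19] proved this on regular trees, for rules that depend only on the level. Their Theorem 3 places the threshold for $L$ symbols at distance between $L^{-C_d}$ and $L^{-c_d}$ from the Kesten–Stigum bound.

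This leaves open where the threshold lies for a given $L$, and how it depends on the chain. A belief about $q$ states has $q-1$ coordinates, so the cost of a finite alphabet could depend on $q$ and on the whole spectrum of $M$.

### 1.1 Our contributions

We show that for robust reconstruction the chain matters only through $\lambda$. Our algorithms and lower bounds allow a different randomized rule at every vertex.

**An exact threshold.** Feed independent bits of infinitesimal bias into a read-once formula of depth $n$ whose gates map $[L]^d$ to $[L]$. The best formula multiplies the bias by $\kappa^{n+o(n)}$ for some $\kappa=\kappa(d,L)$. We prove that the robust threshold of every ergodic chain is $\lambda\kappa=1$ (Theorem 3.1). The chain may be non-reversible and may have zero entries, complex eigenvalues or Jordan blocks. Equivalently, the exponent $2$ in the Kesten–Stigum bound becomes $\ln d/\ln\kappa$.

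**From amplification to a contraction.** The difficulty in the converse comes from rare, highly informative symbols. They can be forwarded for many levels with almost no loss of $\chi^2$ information. We therefore measure likelihood ratios in $L^r$, with $r$ close to $\ln d/\ln\kappa$. In this norm, a bound on the amplification of coins extends to arbitrary messages up to a polynomial factor (Lemma 3.2).

**Dependence on the alphabet.** We prove $d/\kappa^2=1+\Theta(L^{-2})$ (Theorem 4.3). Thus at $d\lambda^2=1+\eta$ with $0<\eta\le1$, robust reconstruction takes $\frac12\log_2(1/\eta)+O(1)$ bits per message, uniformly over all chains and degrees.

**Noiseless leaves.** For the Potts model with two states, or with three states and large degree, the ordinary threshold also moves by $\Theta(L^{-2})$ (Theorem 5.1). The two-state case determines the exponent in [JKLM19]. For two states, neither one-bit algorithms nor symmetric algorithms can pass the threshold $1/\kappa$ (Theorem 5.2).

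### 1.2 Related work

The closest results are [JM04] and [JKLM19]. From the former we take the strategy of contracting a discrepancy near the uninformative channel. From the latter, Section 4 takes the use of the largest limiting information, the fourth-moment bound, and the comparison of BP with an independent sum. It replaces their Wasserstein central limit theorem with a local estimate. Mossel [Mos98] analyzed one-bit algorithms that use the same antisymmetric gate at every vertex.

Amplification by Boolean formulas was studied by Valiant [Val84], Boppana [Bop89], and Dubiner and Zwick [DZ97]. The value $\kappa(2,2)=\sqrt5-1$ comes from that work. Kanoria and Montanari [KM11] study finite alphabets on trees without broadcast noise, where the question is the decay of the error probability.

## 2 Preliminaries

Throughout, $d,L,q\ge2$, and $M$ is an irreducible aperiodic transition matrix on $[q]$. Its stationary distribution is $\pi$, and $\pi_*=\min_a\pi_a$. Let $\lambda$ be the spectral radius of $M$ on $\mathcal H=\{f\in\mathbb R^q:\sum_a\pi_af(a)=0\}$. We write
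$$\mu_j=\max_a\sum_b|M^j(a,b)-\pi_b|.$$
Then $\mu_j^{1/j}\to\lambda$, and $\mu_j\le\lambda^j/\sqrt{\pi_*}$ if $M$ is reversible.

### 2.1 Message passing

The state $\sigma_v$ of the root has law $\pi$. Given the state of a vertex, its children draw their states independently according to $M$. Each leaf of the depth-$n$ tree independently observes its state with probability $\varepsilon$, and observes an erasure otherwise.

In an *$L$-symbol algorithm*, each vertex $v$ computes a message $Y_v\in[L]$ by a randomized map, called its *gate*. A leaf applies its gate to its observation, and an internal vertex applies it to the messages of its children. The gates use independent randomness.

Let $\mathrm{adv}_n(\varepsilon)$ be the supremum, over algorithms and pairs of root states, of the total variation distance between the two conditional laws of the root message. Reconstruction with $L$ symbols is *possible* if $\mathrm{adv}_n(1)\not\to0$. It is *robustly possible* if $\mathrm{adv}_n(\varepsilon)\not\to0$ for every $\varepsilon>0$.

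### 2.2 Channels and scores

The *channel* $W_v=(P^a)_{a\in[q]}$ lists the laws of $Y_v$ given $\sigma_v=a$. Let $\bar P=\sum_a\pi_aP^a$. The *scores* $X^a=P^a/\bar P-1$ have mean zero under $\bar P$, and satisfy $\sum_a\pi_aX^a=0$ and $|X^a|\le1/\pi_*$. For $r\ge1$ define
$$D_r(W)=\max_a\|X^a\|_{L^r(\bar P)},\qquad I(W)=\sum_a\pi_a\,\mathbb E_{\bar P}(X^a)^2 .$$
Both decrease under post-processing, and $I$ is continuous in $W$. Also $\mathrm{TV}(P^a,P^b)\le D_r(W)$ and $D_2(W)^2\le I(W)/\pi_*$.

Let $I_n$ be the value of $I$ for the channel that outputs all states at depth $n$. It decreases to a limit $I_\infty$, which is zero exactly when unrestricted reconstruction is impossible.

**Lemma 2.1 (Linearization).** *Let $U$ be the $m=d^j$ descendants $j$ levels below $v$, and suppose that $D=\max_{u\in U}D_r(W_u)\le1/m$. Let $R$ be the law under which the $Y_u$, $u\in U$, are independent with laws $\bar P_u$ and the gates above them are applied as usual. Given $\sigma_v=a$, the messages have $R$-density*
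$$1+S^a+e^a,\qquad S^a=\sum_{u\in U}\sum_b\big(M^j(a,b)-\pi_b\big)X_u^b,\qquad\|e^a\|_{L^r(R)}\le(mD)^2 .$$
*The remainder $e^a$ is orthogonal to every function of a single $Y_u$. Moreover,*
$$D_r(W_v)\le\frac4{\pi_*}\Big(\max_a\big\|\mathbb E_R[S^a\mid Y_v]\big\|_r+(mD)^2\Big)\le\frac{8mD}{\pi_*}.\tag{1}$$

The lemma holds for all finite message alphabets.

### 2.3 The amplification rate

A *formula* $F$ is an $L$-symbol algorithm whose leaves read bits $x_u\in\{\pm1\}$ and whose root message is mapped to $\pm1$. Its *gain* is $\mathbb E[F\sum_ux_u]$ for uniform $x$. This is the derivative of $\mathbb EF$ at $t=0$ when the bits are independent with mean $t$.

Let $s_n$ be the largest gain at depth $n$, so $1\le s_n\le d^{n/2}$. It is attained by a deterministic formula, since a randomized formula is a mixture of deterministic ones.

Replacing $F$ by a bit with conditional mean $(F-\mathbb EF)/2$ makes it unbiased and halves its gain. Composition then gives $s_{n+k}\ge s_ns_k/2$. By Fekete's lemma, the following limit exists.

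**Definition 2.2 (Amplification rate).** $\kappa(d,L)=\lim_ns_n^{1/n}=\sup_n(s_n/2)^{1/n}$.

In particular, $s_n\le2\kappa^n$.

## 3 The robust threshold

The proofs for this section are in Appendix A.

**Theorem 3.1 (Exact threshold).** *If $\lambda\kappa(d,L)>1$, then $\inf_n\mathrm{adv}_n(\varepsilon)>0$ for every $\varepsilon>0$. If $\lambda\kappa(d,L)<1$, then $\mathrm{adv}_n(\varepsilon)$ decays exponentially in $n$ for all sufficiently small $\varepsilon$.*

### 3.1 Warm-up: from an amplifier to an algorithm

Suppose that each vertex at some level sends a bit with a small conditional mean $f(\sigma_u)$, where $f\in\mathcal H$. An optimal formula of depth $j$ turns these bits into one whose centered conditional mean is $s_jM^jf+O(\|f\|^2)$. If $\lambda\kappa>1$, this map expands the leading spectral subspace for large $j$. The algorithm adds noise after each block to keep $f$ at a fixed small size, so the quadratic term stays negligible.

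### 3.2 The converse

For the converse we must handle messages that look nothing like weakly biased bits.

**Lemma 3.2 (Amplification of general scores).** *Let $r\ge1$ satisfy $\rho:=d^{1/r}\ge\kappa$. Run an $L$-symbol algorithm of depth $n\ge1$ on independent leaf messages with arbitrary laws, and let $Y$ be its root message. If $\xi_u$ is a mean-zero function of the message at leaf $u$ and $\|\xi_u\|_r\le1$, then*
$$\Big\|\mathbb E\Big[\sum_u\xi_u\,\Big|\,Y\Big]\Big\|_r\le Cn^2\rho^n,$$
*where $C$ depends only on $d$, $L$ and $r$.*

The choice of $r$ balances two effects. An input score of size $\rho^k$ has probability at most $d^{-k}$, so it acts like a bounded score at height $k$. An output symbol of probability $d^{-k}$ becomes an event of constant probability after $k$ further levels of OR gates. Together with (1), the lemma shows that $D_r$ contracts near zero when $\lambda\rho<1$.

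Definition 2.2 approximates $\kappa$ from below by finite computations. The lemma supplies approximations from above.

**Corollary 3.3.** *There is an algorithm that computes $\kappa(d,L)$ to any prescribed accuracy.*

## 4 Dependence on the alphabet

Call a family $\mathcal K$ of $L$-symbol channels *self-generating* if each member is produced by some gate from $d$ children whose channels lie in $\mathcal K$. Algorithms that succeed at all depths yield such families by compactness. The proofs for this section are in Appendix B.

**Proposition 4.1 (Cost of a finite alphabet).** *Let $M$ be reversible, and let $\mathcal K$ be compact and self-generating with $B=\max_{\mathcal K}I>0$. Then*
$$(d\lambda^2-1)_++CB\ge c/L^2,$$
*where $c>0$ depends only on $\pi$, and $C$ depends only on $d$ and $\pi$.*

Write $\eta$ for the left side. The gates near a most informative vertex lose only an $O(\eta)$ fraction of the variance, so they move normalized scores by $O(\sqrt\eta)$. Summation spreads the scores over finer scales. The two effects balance at scale $\sqrt\eta$, which forces $\Omega(1/\sqrt\eta)$ distinct values.

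**Corollary 4.2.** *If $M$ is reversible and reconstruction with $L$ symbols is possible, then $(d\lambda^2-1)_++CI_\infty\ge c/L^2$.*

The algorithm of Section 3.1 can keep $B$ arbitrarily small. This gives the lower bound below, and scalar quantization gives the upper bound.

**Theorem 4.3 (Size of the amplification rate).** *There are universal constants $c,C>0$ such that for all $d,L\ge2$,*
$$1+c/L^2\le d/\kappa(d,L)^2\le1+C/L^2 .$$

## 5 Application: Ising and Potts models with noiseless leaves

The Potts chain is $M(a,b)=\theta\mathbf 1\{a=b\}+(1-\theta)/q$ with $\theta\in(0,1)$, so $\lambda=\theta$. For $q=2$ it is the binary symmetric chain with flip probability $(1-\theta)/2$, and we label the states $\pm1$.

We use two known results. Unrestricted reconstruction is impossible whenever $d\theta^2\le1$ if $q=2$ [BRZ95], and also if $q=3$ and $d$ exceeds an absolute constant $d_0$ [Sly11]. The proofs for this section are in Appendix C.

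**Theorem 5.1 (Two and three states).** *Let $q=2$, or let $q=3$ and $d>d_0$. There are $c_d>0$ and a universal $C$ such that reconstruction with $L$ symbols is impossible if $d\theta^2\le1+c_d/L^2$ and possible if $d\theta^2>1+C/L^2$.*

For $q=3$, the degree assumption is used only to invoke [Sly11].

For $q=2$, call an algorithm *symmetric* if $\mathbb E[\sigma_v\mid Y_v]$ has a symmetric law at every vertex. This includes all algorithms that commute with a global flip of the states.

**Theorem 5.2 (Exact threshold without leaf noise).** *Let $q=2$.*

1. *Reconstruction with one-bit messages is possible if $\theta\kappa(d,2)>1$ and impossible if $\theta\kappa(d,2)<1$. For $d=2$ the threshold is at flip probability $(3-\sqrt5)/8$.*
2. *For every $L$, a symmetric algorithm of depth $n$ has advantage at most $2(\theta\kappa(d,L))^n$.*

Three questions remain open. We do not decide the critical case $\lambda\kappa=1$. For $q=2$ and $L\ge3$, we do not know whether an asymmetric algorithm with noiseless leaves can pass $1/\kappa$. For $q=4$ with noiseless leaves, we do not obtain a lower bound of order $L^{-2}$.

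## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Given the states on $U$, the messages have $R$-density $\prod_u(1+X_u^{\sigma_u})$. Expand the product and average given $\sigma_v=a$. The linear part is $S^a$, and $\|S^a\|_r\le mD$.

Every other nonconstant term is an average of products of $k\ge2$ independent mean-zero factors. Each such product has norm at most $D^k$ and is orthogonal to functions of one message. Hence $\|e^a\|_r\le(1+D)^m-1-mD\le(mD)^2$.

Put $G^a=\mathbb E_R[S^a+e^a\mid Y_v]$ and $\bar G=\sum_a\pi_aG^a$. Then $\bar P_v$ has density $1+\bar G$, and $X_v^a=(G^a-\bar G)/(1+\bar G)$. Therefore
$$(1+\bar G)|X_v^a|^r\le\begin{cases}(2|G^a-\bar G|)^r&\text{if }\bar G\ge-1/2,\\ \pi_*^{-r}\le(2|\bar G|/\pi_*)^r&\text{otherwise.}\end{cases}$$
So $D_r(W_v)\le(4+2/\pi_*)\max_a\|G^a\|_r$. Since $\pi_*\le1/2$, this gives (1). ∎

**Proof of Lemma 3.2.** Let $S=\sum_u\xi_u$, and let $\mathcal E$ be an event determined by $Y$. If $N$ is a sum of independent indicators with $\mathbb EN\le1$, union bounds give
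$$\Pr(N\ge J)\le1/J!,\qquad\mathbb E[N\mathbf 1\{N>J\}]\le1/J!.\tag{2}$$

*Step 1: bounded scores.* For each vertex $w$ at height $k$, let $\zeta_w$ be a function of the randomness in its subtree, with $|\zeta_w|\le z$. We claim that
$$\Big|\mathrm{Cov}\Big(\mathbf 1_{\mathcal E},\sum_w\zeta_w\Big)\Big|\le2z\rho^{n-k}.\tag{3}$$
Let $P_w$ be the law of $Y_w$, and let $\zeta'_w=\mathbb E[\zeta_w\mid Y_w]-\mathbb E\zeta_w$. Build a formula of depth $n-k$ whose leaf $w$ draws its message from $P_w(1+x_w\zeta_w'/(2z))$. Use the original gates above, and output $2\cdot\mathbf 1_{\mathcal E}-1$.

For uniform bits, the messages have laws $P_w$, and $\mathbb E[x_w\mid Y_w]=\zeta'_w/(2z)$. The gain is therefore the covariance in (3) divided by $z$. Its absolute value is at most $s_{n-k}\le2\rho^{n-k}$.

*Step 2: general scores.* We show that
$$|\mathbb E[\mathbf 1_{\mathcal E}S]|\le Cn^2\rho^n.\tag{4}$$
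Split each $\xi_u$ according to its size, and bound the covariance of each part with $\mathbf 1_{\mathcal E}$. Values $|\xi_u|\le1$ contribute at most $2\rho^n$ by (3). Values above $\rho^n$ contribute at most their total $L^1$ norm, which is at most $d^n\rho^{-(r-1)n}=\rho^n$.

For $0\le k<n$, consider values with $\rho^k<|\xi_u|\le\rho^{k+1}$. Each leaf has such a value with probability at most $d^{-k}$. For $w$ at height $k$, let $N_w$ count these values below $w$, and let $T_w$ be their sum. Then $\mathbb EN_w\le1$ and $|T_w|\le\rho^{k+1}N_w$.

Take $J=dn$, so that $J!\ge2^{dn-1}\ge d^n$. Apply (3) to $T_w\mathbf 1\{N_w\le J\}$, and bound the rest in $L^1$ using (2). This range contributes at most
$$2J\rho^{n+1}+d^n\rho^{k+1}/J!\le(2dn+1)\rho^{n+1}.$$
Summing over $k$ proves (4).

*Step 3: rare outputs.* Let $\mathcal E=\{Y=y\}$ have probability $p>0$, and put $z=\mathbb E[S\mid\mathcal E]$. There are at most $L$ values of $y$, so it suffices to prove $p^{1/r}|z|\le Cn^2\rho^n$.

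First suppose $p\ge d^{-rn}$. Let $k=\lfloor\log_d(1/p)\rfloor\le rn$. Join $d^k$ independent copies of the algorithm by $k$ levels of OR gates that detect $\mathcal E$. Applying (4) at depth $n+k$ to the event that no copy has $\mathcal E$ gives
$$d^kp(1-p)^{d^k-1}|z|\le C(n+k)^2\rho^{n+k}.$$
The left side is at least $|z|/(ed)$, and $\rho^k\le p^{-1/r}$. This proves the required bound.

Now suppose $p<d^{-rn}$. Let $T=\sum_u|\xi_u|\mathbf 1\{|\xi_u|>\rho^n\}$, and let $N$ count its nonzero terms, so $\mathbb EN\le1$. Write $N_{-u}$ for this count with $u$ omitted. Hölder's inequality, independence and (2) give
$$\mathbb ET^r\le\sum_u\mathbb E|\xi_u|^r\,\mathbb E(1+N_{-u})^{r-1}\le Cd^n.$$
Since $|S|\le d^n\rho^n+T$, we conclude that
$$p^{1/r}|z|\le\|S\mathbf 1_{\mathcal E}\|_r\le p^{1/r}d^n\rho^n+\|T\|_r\le C\rho^n.\qquad∎$$

**Proof of Theorem 3.1.** *Impossibility.* Choose $\rho\in(\kappa,d)$ with $\lambda\rho<1$, and let $r=\ln d/\ln\rho$. Each leaf's term in $S^a$ has $L^r$ norm at most $\mu_jD$. By (1) and Lemma 3.2,
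$$D_r(W_v)\le\frac4{\pi_*}\big(Cj^2\rho^j\mu_jD+d^{2j}D^2\big).$$
Fix $j$ so that the coefficient of $D$ is at most $1/4$. Then $D_r(W_v)\le D/2$ for all sufficiently small $D$, whatever the gates are.

An erasure has score zero, so every leaf satisfies $D_r\le\varepsilon^{1/r}/\pi_*$. For small $\varepsilon$, the largest $D_r$ on a level therefore halves every $j$ levels. By (1), a final incomplete block costs only a constant factor.

*Possibility.* Write $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, where $\mathcal H_1$ is the real spectral subspace for the eigenvalues of modulus $\lambda$, and $\mathcal H_2$ is that for the remaining eigenvalues. Write $f=f_1+f_2$ accordingly, and let $|\cdot|$ be the Euclidean norm.

Choose $\lambda'<\lambda$ larger than both $1/\kappa$ and the spectral radius on $\mathcal H_2$. For a sufficiently large fixed $j$,
$$|M^jf_1|\ge\lambda'^j|f_1|,\qquad|M^jf_2|\le\tfrac12\lambda'^j|f_2|,\qquad\Gamma:=s_j\lambda'^j/2\ge4.$$

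Fix a small $\tau>0$. At each height divisible by $j$, all vertices will send bits with a common conditional mean $f\in\mathcal H$ satisfying
$$|f_1|=\tau\ge|f_2|.\tag{5}$$
To start, take such an $f$ with $\max_a|f(a)|\le\varepsilon$. A leaf that sees $a$ sends a bit with mean $f(a)/\varepsilon$. An erased leaf sends a fair bit.

Given (5), apply a formula $F$ of depth $j$ and gain $s_j$. The input bits are independent given the states of their senders. The multilinear expansion of $F$ therefore shows that
$$h(a):=\tfrac12\big(\mathbb E[F\mid\sigma_v=a]-\mathbb EF\big)=\tfrac12s_j(M^jf)(a)+O(\tau^2),$$
where the expectations are under the broadcast law. We have $h\in\mathcal H$. For small $\tau$, both components of the error have norm at most $\tau$. Hence
$$|h_1|\ge(\Gamma-1)\tau\ge(\Gamma/2+1)\tau\ge|h_2|.$$
Let $v$ send a bit with conditional mean $(\tau/|h_1|)(F-\mathbb EF)/2$. This restores (5).

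In a final incomplete block of $i<j$ levels, forward the message of the first child. The root then has conditional mean $M^if\in\mathcal H$. Its norm is $\Omega(\tau)$ because $M$ is invertible on $\mathcal H_1$. So the advantage is $\Omega(\tau)$ at every depth.

We note for later use that, by (1), every vertex of this algorithm has $I=O(\tau^2)$. ∎

**Proof of Corollary 3.3.** Let $N_n(r)$ be the supremum of the left side in Lemma 3.2. Conditioning on the messages at an intermediate level gives $N_{n+k}(r)\le N_n(r)N_k(r)$. Also $s_n\le N_n(r)$, so $\kappa\le N_n(r)^{1/n}$. By Lemma 3.2, the infimum of these bounds over $n$ and rational $r$ equals $\kappa$.

For rational $r$ and $t$, the statement $N_n(r)\le t$ is a first-order statement about finitely many real numbers, and is decidable by Tarski's theorem. Enumerate these upper bounds and the lower bounds $(s_n/2)^{1/n}$ until they are close enough. ∎

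## B Proofs for Section 4

Call a real random variable *$h$-spread* if its law dominates a measure $\nu$ of mass at least $1/2$ such that $\nu(J)\le100|J|$ for all intervals of length $|J|\ge h$. Every variable is $1/100$-spread. An $h$-spread variable with at most $L$ values satisfies
$$h\ge1/(200L).\tag{6}$$
The next lemma follows the classical Fourier proof of local limit theorems, with frequencies cut off at order $1/h$.

**Lemma B.1 (Summation refines the scale).** *For every $K\ge1$ there is $m_0$ with the following property. Let $m\ge m_0$, and let $\xi_1,\dots,\xi_m$ be independent and centered, with $\mathbb E\xi_i^2\le1$, $\mathbb E\xi_i^4\le K$ and $\sum_i\mathbb E\xi_i^2\ge m/2$. Suppose at least half of them are $h$-spread. Then the law of $m^{-1/2}\sum_i\xi_i$ dominates a measure $\nu$ of mass at least $0.9$ with $\nu(J)\le12|J|$ whenever $|J|\ge h/10$.*

*Proof.* Write the law of each spread variable as an equal mixture of two probability measures, the first of which satisfies $\nu_i(J)\le200|J|$ for $|J|\ge h$. Fix eight spread variables. With probability $1-9/256$, at least two of them use their first component. Condition on any such choice of their components. Let $\chi$ be the conditional characteristic function of $\sum_i\xi_i$, and let $\chi_i$ be the characteristic function of $\xi_i$.

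*Low frequencies.* Symmetrization gives $|\chi_i(t)|^2\le\exp(-t^2\mathbb E\xi_i^2+Kt^4/3)$. For $m\ge80$, the unconditioned variables have total variance at least $0.4m$. Hence $|\chi(t)|\le e^{-mt^2/8}$ for $|t|\le t_0:=1/(2\sqrt K)$.

*Higher frequencies.* Choose $\omega\in(0,1)$ with $400\omega(1+2/t_0)\le1/4$, and let $t_0\le|t|\le\omega/h$. For any $y$, the points $x\in[-2,2]$ for which $tx-y$ is within $\omega$ of $2\pi\mathbb Z$ lie in at most $|t|+2$ intervals of length $2\omega/|t|\ge h$. Their $\nu_i$-mass is at most $1/4$. Chebyshev's inequality gives $\nu_i([-2,2])\ge1/2$. Thus each spread variable satisfies
$$|\chi_i(t)|\le\vartheta:=1-(1-\cos\omega)/8.$$

The convolution of $\nu_i$ with the uniform law on $[0,h]$ has density at most $200$. Plancherel's identity then gives $\int_{|t|\le1/h}|\hat\nu_i|^2\le1400$. Apply Cauchy–Schwarz to two of the selected first components. For large $m$, we obtain
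$$\int_{|t|\le\omega/h}|\chi(t)|\,dt\le\sqrt{8\pi/m}+1400\,\vartheta^{m/2-8}\le6/\sqrt m.$$

Esseen's inequality [Pet95, Chapter 1] bounds the probability of any interval of length $\ell$ by $2\ell\int_{|t|\le1/\ell}|\chi|$. For $\ell\ge h/\omega$, this is at most $12\ell/\sqrt m$. Rescale by $\sqrt m$, take $m_0\ge100/\omega^2$, and average over the choices of components. ∎

**Lemma B.2 (Fourth moments).** *Let $M$ be reversible with $d\lambda^2\le1.1$. There are $j_0,K_0$ depending only on $\pi$, and $B_0>0$ depending only on $d,\pi$, with the following property. If all descendants $u$ at distance $j_0$ from $v$ have $I(W_u)\le B\le B_0$, then*
$$D_4(W_v)\le\tfrac12\max_uD_4(W_u)+K_0\sqrt B .$$

*Proof.* Let $D_2,D_4$ denote maxima over the $m=d^j$ descendants at distance $j$. For independent centered variables, $\mathbb E(\sum\xi_u)^4\le\sum\mathbb E\xi_u^4+3(\sum\mathbb E\xi_u^2)^2$. Since $d\lambda^4\le2/3$,
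$$\|S^a\|_4\le\mu_j\big(m^{1/4}D_4+2m^{1/2}D_2\big)\le\pi_*^{-1/2}\big((2/3)^{j/4}D_4+2^{j+1}D_2\big).$$
Choose $j=j_0$ so that the resulting coefficient of $D_4$ in (1) is at most $1/4$. We have $D_2^2\le B/\pi_*$ and $D_4^2\le D_2/\pi_*$. For small $B_0$, Lemma 2.1 therefore applies, and its quadratic term contributes at most $D_4/4$. ∎

**Proof of Proposition 4.1.** By adjusting $c$ and $C$, we may assume that $d\lambda^2\le1.1$ and that $B$ is small in terms of $d,\pi$. Taking suprema in Lemma B.2 gives $D_4\le2K_0\sqrt B$ throughout $\mathcal K$.

Choose a $\pi$-orthonormal eigenbasis of $\mathcal H$. For a basis function $\varphi$, put
$$Z=\sum_a\pi_a\varphi(a)X^a=\mathbb E[\varphi(\sigma)\mid Y].$$
The quantities $\mathbb EZ^2$ sum to $I$ over the basis. Let $A\in[B/q,B]$ be their maximum over the basis and over $\mathcal K$. Fix a maximizing $\varphi$, with eigenvalue $\theta$.

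For each channel define $\xi=Z/\sqrt A$ and its *deficit* $\delta=1-\mathbb E\xi^2\ge0$. Some channel has deficit zero, and every channel has $\mathbb E\xi^4\le K$ for some $K=K(\pi)$. Let $j$ be the least integer with $m=d^j\ge m_0(K)$. It is bounded in terms of $\pi$. Below, implicit constants depend only on $d,\pi$.

*Step 1: a small deficit limits the loss.* Expand a channel $W_v\in\mathcal K$ for $j$ levels within $\mathcal K$. Use the law $R$ of Lemma 2.1, and put
$$S=\theta^j\sum_uZ_u,\qquad e=\sum_a\pi_ae^a,\qquad e'=\sum_a\pi_a\varphi(a)e^a .$$
All norms in this step are under $R$, and a tilde denotes $\mathbb E_R[\,\cdot\mid Y_v]$. We have $\|S\|_4=O(\sqrt B)$ and $\|e\|_4,\|e'\|_4=O(B)$.

The true law $P$ of the messages has $R$-density $1+e$, and
$$Z_v(1+\tilde e)=\tilde S+\tilde e',$$
where $Z_v=0$ outside the support of $\bar P_v$. Since $Z_v$ is bounded, $\|Z_v-\tilde S\|_4=O(B)$. Hölder's inequality now gives
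$$\mathbb E_PZ_v^2=\mathbb E_R(\tilde S+\tilde e')^2-\mathbb E_R\big[\tilde eZ_v(\tilde S+\tilde e')\big]=\mathbb E_R\tilde S^2+2\,\mathbb E_R[\tilde Se']+O(B^2).$$

Let $\ell=\|S-\tilde S\|_2^2$. Since $e'$ is orthogonal to $S$, the cross term is $O(B\sqrt\ell)$. Consequently,
$$\mathbb E_PZ_v^2\le\mathbb E_RS^2-\ell/2+O(B^2).$$
Put $\gamma=\theta^j\sqrt m$, and let $\bar\delta$ be the average deficit on $U$. Dividing by $A$ yields
$$1-\delta_v\le\gamma^2(1-\bar\delta)-\ell/(2A)+O(B).$$
Set $\eta=(\gamma^2-1)_++C_1B>0$ with $C_1=C_1(d,\pi)$ sufficiently large. Then
$$\bar\delta\le\delta_v+\eta,\qquad\Big\|\xi_v-\frac\gamma{\sqrt m}\sum_u\xi_u\Big\|_2^2\le4(\delta_v+\eta),\qquad\mathrm{TV}(P,R)\le\eta.\tag{7}$$
Taking $\delta_v=0$ also shows that $\gamma^2\ge1-\eta$.

*Step 2: scores are spread.* We prove $\eta\ge(800L)^{-2}$. We may assume $\eta\le0.1$, so $1/2\le|\gamma|\le2$.

Call $\Lambda$ *valid* if $\xi$ is $\Lambda\sqrt{\delta+\eta}$-spread for every channel in $\mathcal K$. The value $\eta^{-1/2}$ is valid. We claim that if $\Lambda$ is valid, so is $\max\{4,2\Lambda/5\}$.

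Fix $W_v$ and write $w=\sqrt{\delta_v+\eta}$. If $w\ge1/2$, there is nothing to prove. Otherwise (7) gives $\bar\delta\le1/4$, and the average of $\delta_u+\eta$ is at most $2w^2$. At least half of the $\xi_u$ are therefore $2\Lambda w$-spread.

By Lemma B.1, the $R$-law of $\gamma m^{-1/2}\sum_u\xi_u$ has a part of mass $0.9$ that gives each interval with $|J|\ge2\Lambda w/5$ mass at most $24|J|$. By (7), this sum is within $4w$ of $\xi_v$ except with probability $1/4$.

The $R$-law of $\xi_v$ thus dominates a measure $\nu$ of mass at least $0.65$ with
$$\nu(J)\le24(|J|+8w)\le72|J|\qquad\text{for }|J|\ge\max\{4,2\Lambda/5\}\,w.$$
Taking the minimum of $\nu$ and the $P$-law loses mass at most $\eta\le0.1$. This proves the claim.

Iterating the claim shows that $4$ is valid. For a channel of deficit zero, (6) gives $4\sqrt\eta\ge1/(200L)$. Finally, $(\gamma^2-1)_+\le j2^j(d\lambda^2-1)_+$, which proves the proposition. ∎

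**Proof of Corollary 4.2.** For $b\in(0,\infty]$, let $\mathcal K_0^b$ consist of all $L$-symbol channels with $I\le b$. Let $\mathcal K_{n+1}^b$ consist of the members of $\mathcal K_0^b$ produced by a gate from $d$ members of $\mathcal K_n^b$.

These sets are compact and decreasing. The set of gates is compact and the output channel is continuous in the gate and its inputs. Hence $\mathcal K^b=\bigcap_n\mathcal K_n^b$ is self-generating, and $\max_{\mathcal K^b}I=\lim_n\max_{\mathcal K^b_n}I$.

If reconstruction is possible, this maximum is positive for $b=\infty$. It is at most $I_\infty$ by data processing. Apply Proposition 4.1. ∎

**Proof of Theorem 4.3.** *Lower bound.* We may assume $\kappa>1$. Take the binary symmetric chain with $\theta\in(1/\kappa,1)$, and fix $b>0$. For small $\tau$, the algorithm of Theorem 3.1 has $I\le b$ at every vertex and an advantage bounded away from zero. Thus $0<\max_{\mathcal K^b}I\le b$.

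Apply Proposition 4.1, let $b\to0$, and then let $\theta\downarrow1/\kappa$. The constant $c$ is universal because $\pi$ is fixed.

*Upper bound.* We construct a formula with identical gates on each level. Let $\xi$ be $\mathbb E[\sum_ux_u\mid Y_v]$, with the sum over the leaves below $v$, normalized to have variance one. We maintain $\mathbb E\xi^4\le6$, starting with leaves that send their bits.

The normalized sum $S=d^{-1/2}\sum_i\xi_i$ over the children has $\mathbb ES^4\le3+3/d\le4.5$. Let $k=\lfloor(L+1)/2\rfloor$ and $\psi(x)=x/(1+|x|)$. The gate sends $\psi(S)$ rounded toward zero to a multiple of $1/k$, which uses at most $2k-1\le L$ symbols.

Inverting $\psi$ recovers $S$ within $(1+|S|)^2/k$. Hence
$$\mathbb E\big(S-\mathbb E[S\mid Y_v]\big)^2\le(1+4.5^{1/4})^4/k^2\le148/L^2.$$
For $L\ge35$ this is at most $1/8$, so the new normalized fourth moment is at most $4.5(8/7)^2<6$.

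The unnormalized variance grows by a factor of at least $d(1-148/L^2)$ per level. At the root, output the sign of $\xi$. Hölder's inequality gives $\mathbb E|\xi|\ge6^{-1/2}$, so $\kappa^2\ge d(1-148/L^2)$.

For $L<35$, use recursive majority on the largest odd number $d'\le d$ of children. It gives $\kappa\ge\mathbb E|x_1+\dots+x_{d'}|\ge\sqrt{d'/3}\ge\sqrt{d/6}$, which suffices after enlarging $C$. ∎

## C Proofs for Section 5

**Proof of Theorem 5.1.** Possibility follows from Theorems 3.1 and 4.3. For impossibility, the cited results cover $d\theta^2\le1$. By Corollary 4.2, it remains to show that
$$I_\infty=O_d(d\theta^2-1)\qquad\text{as }d\theta^2\downarrow1.\tag{8}$$
We use the second-order expansion of [Sly11], and derive the form needed above the threshold.

Each $I_n$ is continuous in $\theta$, and $I_\infty=\inf_nI_n$ vanishes at $d\theta^2=1$. So $I_\infty\to0$ as $d\theta^2\downarrow1$. Let $\Delta_n$ be $D_4$ of the channel that outputs all states at depth $n$. Near the threshold, Lemma B.2 gives $\limsup_n\Delta_n=O(\sqrt{I_\infty})$.

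Consider two conditionally independent observations of one state, with score vectors $x,y$. Suppose both have $D_4\le\Delta$ and laws invariant under permutations of the states. Use the $\pi$-inner product and coordinatewise multiplication, and put
$$w=\langle x,y\rangle,\qquad N=\|x+y+xy-w\|^2.$$
With expectations under the product of the marginals, the combined channel has
$$I=\mathbb E\frac N{1+w}=\mathbb E[N(1-w)]+\mathbb E\frac{Nw^2}{1+w},$$
where $0/0=0$.

Scores are bounded, so $N/(1+w)=O(\|x\|+\|y\|)$, and the last expectation is $O(\Delta^5)$. In the polynomial $N(1-w)$, terms linear in $x$ or in $y$ have mean zero. The other terms of total degree at least five contribute $O(\Delta^5)$. This leaves
$$I=I_x+I_y+\mathbb E\|xy\|^2-3\,\mathbb Ew^2+O(\Delta^5).$$
By permutation invariance, $\mathbb E\|xy\|^2=I_xI_y$ and $\mathbb Ew^2=I_xI_y/(q-1)$.

An edge multiplies scores by $\theta$. Combine the $d$ children one at a time, using (1) to bound the intermediate values of $D_4$. We obtain
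$$I_{n+1}=d\theta^2I_n+\binom d2\frac{q-4}{q-1}\theta^4I_n^2+O_d(\Delta_n^5).$$
For $q\le3$ the quadratic coefficient is negative. If $I_\infty>0$, taking limits gives $d\theta^2-1\ge c_d'I_\infty-O_d(I_\infty^{3/2})$ with $c_d'>0$. Since $I_\infty\to0$, this proves (8). ∎

**Proof of Theorem 5.2, part 1.** Possibility follows from Theorem 3.1. Suppose $\theta\kappa<1$, and fix $\rho\in(\kappa,1/\theta)$.

*A concave potential.* Let $g_n(y)$ be the largest gain of a mixture of depth-$n$ one-bit formulas with mean $y\in[-1,1]$. It is concave, lies in $[0,s_n]$, and satisfies $g_0(y)=1-|y|$. Negating all inputs changes the sign of the gain and preserves the mean.

Identify a gate $f$ with the multilinear extension of its conditional mean. Feeding it independent optimal mixtures, with suitable signs, shows that
$$\sum_i|\partial_if(y)|\,g_n(y_i)\le g_{n+1}(f(y)).$$
The function $g=\sum_{n\ge0}\rho^{-n}g_n$ is therefore bounded, concave and at least $1-|y|$, and it satisfies
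$$\sum_i|\partial_if(y)|\,g(y_i)\le\rho\,g(f(y)).\tag{9}$$

*Contraction.* Define the length of an interval as the integral of $1/g$ over it. For a message $Y_v$, let $J_v$ be the interval between its two conditional means given $\sigma_v$. Let $J'_v$ be the corresponding interval given the parent's state.

The interval $J'_v$ is $J_v$ shrunk by $\theta$ about its midpoint. Since $1/g$ is convex, its length is at most $\theta$ times that of $J_v$. Its length is also at most $2\theta/(1-\theta)$, because $g(y)\ge1-|y|$.

Now move the input means of a gate across the children's intervals $J'_u$, simultaneously and at constant speed in this length. By (9), the length of $J_v$ is at most $\rho$ times the largest length of the $J'_u$. If $f$ reaches $\pm1$ on this path, it is constant on the path, since every moving coordinate is interior. The bound is then trivial.

The root interval thus has length $O((\theta\rho)^n)$. Since $g$ is bounded, the advantage tends to zero.

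*The binary tree.* We recall why $\kappa(2,2)=\sqrt5-1$, following [Val84, Bop89]. The NAND map $p\mapsto1-p^2$ fixes $(\sqrt5-1)/2$, and its derivative there has modulus $\sqrt5-1$. Randomized leaves can start at this point with nonzero gain. This gives the lower bound.

For the upper bound we use the following inequality for the binary entropy $H$ in bits [Bop89, CL22]:
$$p_2H(p_1)+p_1H(p_2)\le(\sqrt5-1)H(p_1p_2)\qquad(p_1,p_2\in[0,1]).\tag{10}$$
We show by induction that a depth-$n$ formula accepting with probability $p$ has absolute gain at most $(\sqrt5-1)^nH(p)$. This holds at depth zero, and it defines a convex set of pairs $(p,\text{gain})$.

Fix the two subformulas. The pair $(p,\text{gain})$ is affine in the truth table of the root gate, so it suffices to check extreme points. These are attained by gates that threshold $\mathbb E[\sum_ux_u\mid Y_1,Y_2]$, an affine function of the two message bits. Up to negations, such a gate is a constant, one input, or AND. The first two cases are immediate, and (10) handles AND.

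The threshold is therefore $\theta=1/(\sqrt5-1)$, which is flip probability $(3-\sqrt5)/8$. ∎

**Proof of Theorem 5.2, part 2.** Write $Z_v=\mathbb E[\sigma_v\mid Y_v]$. Two conditionally independent observations with posterior means $x,y$ have combined posterior mean $(x+y)/(1+xy)$. Their joint law is the product of the marginals weighted by $1+xy$.

Suppose the marginals are symmetric, and condition on the magnitudes $\alpha\ge\beta$ of $x,y$. The weighting does not change the law of these magnitudes. The combined posterior mean has a uniform sign. Its magnitude has mean $\alpha$ and lies in $[\alpha-\beta,\alpha+\beta]$. The magnitude of the independent sum $x+y$ has the same mean and takes only the two endpoint values. So $x+y$ dominates the combined posterior mean in convex order.

By induction over the children, the independent sum $T=\theta\sum_uZ_u$ dominates $\hat Z$ in convex order, where $\hat Z$ is the posterior mean of $\sigma_v$ given the children's messages. By Strassen's theorem [Str65], there is a coupling with $\mathbb E[T\mid\hat Z]=\hat Z$.

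For each vertex $v$ at height $k$, we now build a formula whose message $Y$ has law $\bar P_v$ on uniform inputs and satisfies
$$\mathbb E\Big[\sum_ux_u\,\Big|\,Y\Big]=\theta^{-k}Z_v(Y).$$
A leaf applies its original gate to its input bit. An internal vertex computes $T$ from its children's messages and draws $\hat Z$ from the coupling. It then draws a new tuple of children's messages from the true conditional law given $\hat Z$, and applies the original gate. The output has the right law, and $\mathbb E[T\mid Y]=\mathbb E[\hat Z\mid Y]=Z_v(Y)$, as required.

At the root, output the sign of $Z_v$. The gain is $\theta^{-n}\mathbb E|Z_v|$, and $\mathbb E|Z_v|$ is the advantage of the original algorithm. That advantage is therefore at most $\theta^ns_n\le2(\theta\kappa)^n$. ∎

## References

[Bop89] R. Boppana. Amplification of probabilistic Boolean formulas. *Advances in Computing Research* 5, 1989. See also: A useful inequality for the binary entropy function, arXiv:2301.09664.

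[BRZ95] P. Bleher, J. Ruiz and V. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79, 1995.

[CL22] Z. Chase and S. Lovett. Approximate union closed conjecture. arXiv:2211.11689.

[DZ97] M. Dubiner and U. Zwick. Amplification by read-once formulas. *SIAM J. Comput.* 26, 1997.

[EKPS00] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.

[JKLM19] V. Jain, F. Koehler, J. Liu and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019. arXiv:1905.10031.

[JM04] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32, 2004.

[KM11] Y. Kanoria and A. Montanari. Subexponential convergence for information aggregation on regular trees. arXiv:1104.2939.

[KS66] H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.

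[Mos98] E. Mossel. Recursive reconstruction on periodic trees. *Random Structures & Algorithms* 13, 1998.

[Mos01] E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11, 2001.

[Pet95] V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[Sly11] A. Sly. Reconstruction for the Potts model. *Ann. Probab.* 39, 2011.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[Val84] L. Valiant. Short monotone formulae for the majority function. *J. Algorithms* 5, 1984.
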